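# Uniform Oracle Inference for Federated Target Treatment Effects Without Bias Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The federated estimator FACE of Han et al. matches an oracle that knows which source sites are unbiased, but this guarantee holds for one distribution at a time and fails under weak biases. At a single sample size the failure is unavoidable. We show that it can be controlled across sample sizes, and we find the exact price. For $K$ source sites with arbitrary biases, we construct an estimator with the same limit distribution as FACE. The error of its Wald interval in coverage and length, summed over sample sizes $N\le M$ with weights $1/N$, is at most $(1-\alpha)K\log\log\log M+O(1)$, uniformly over distributions. This is the minimax value up to the additive constant, whereas the error of FACE can be of order $\log M$. We also construct intervals that cover the effect simultaneously at all sample sizes, uniformly over the biases, and that attain the optimal width of an oracle confidence sequence with probability tending to one. The oracle width can be attained almost surely if and only if the oracle lowers the standard error by at most one half. Both procedures use only the summary statistics that FACE already shares.

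## 1 Introduction

Research networks often wish to estimate a treatment effect in a target population with help from other sites. Those sites can release only summary statistics, and some of them may be biased for the target. The analyst would like the precision of an oracle that knows the unbiased sites, together with coverage that does not depend on the size of the biases.

Han et al. (2021) proposed Federated Adaptive Causal Estimation (FACE) for this problem. Their Theorem 1 shows that the studentized FACE estimator is asymptotically standard normal, and its variance is that of the best linear combination of the unbiased sites. The distribution is held fixed as the sample size $N$ grows, and they point out that biases of order $N^{-1/2}$ can cause undercoverage. Later work added multiple robustness (Han, Shen and Zubizarreta, 2023) and semiparametric efficiency (Hu et al., 2022; Cao and Yang, 2025). Wang, Wang and Miao (2023) allow a growing number of sources. The oracle properties in these papers again require fixed or detectable biases. Guo et al. (2023) obtain uniform coverage when a majority of sites agree, and Lin, Bickel and Ding (2026) obtain it under specified bounds on the biases.

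A second line of work explains these restrictions. Intervals based on consistent model selection cannot be both honest, meaning uniformly valid, and short (Kabaila, 1995; Leeb and Pötscher, 2005; Pötscher, 2009). Chen, Zhang and Ye (2021) proved that honest intervals cannot in general adapt to the bias of an observational source, and Meng and Li (2026) give lower bounds for several sources. Kopp-Schneider, Calderazzo and Wiesenfarth (2020) show a similar limit on the power of tests. In these results the unfavorable distribution is chosen after the sample size. They leave open how many sample sizes a single distribution can spoil.

We answer that question and make three contributions.

First, we strengthen the FACE theorem to a bound that is uniform over distributions and needs no condition on the biases. With weights $1/N$, the distances of our studentized estimator from normality sum to at most $K\log\log\log M+O(1)$ over $N\le M$. The cumulative error of its Wald interval is minimax up to an additive constant.

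Second, we show that honesty and oracle efficiency are compatible when coverage is required at all sample sizes at once. Our confidence sequence is valid uniformly over the biases. With probability tending to one, also uniformly, it lies inside an asymptotically optimal oracle confidence sequence.

Third, we find the exact almost-sure cost of honesty. In units of $(2\log\log N/N)^{1/2}$, the best upper limit for the width is $\max(2\sqrt{V_*},\sqrt{V_0})$, where $V_*$ and $V_0$ are the oracle and target-only variances. The lower bounds are proved in a Gaussian submodel.

Several ingredients are known. Our selection step is a test-then-pool rule (see Yang et al., 2023) with a threshold on the scale of Hannan and Quinn (1979). Cumulative risk was used to study superefficiency by Barron and Hengartner (1998), and model selection by van Erven, Grünwald and de Rooij (2012). Van der Pas and Grünwald (2018) connect consistent selection with optional stopping. Confidence sequences and the splitting of error over geometric epochs go back to Darling and Robbins (1967); see Howard et al. (2021), and for causal parameters Waudby-Smith et al. (2024) and Dalal et al. (2024). Uniform validity from a late starting time follows Waudby-Smith, Kennedy and Ramdas (2023). Tailoring the allocation of error to each parameter value is in the spirit of Pratt (1961). To our knowledge, the three results above are new.

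Section 2 gives the setting and Section 3 the method. Section 4 states the guarantees and lower bounds, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Setting and Notation

Let $O_1,O_2,\dots$ be independent units with law $P$. A unit may be one patient $(Y,X,A,R)$, with outcome, covariates, treatment and site. It may also be a batch of patients from all sites. For a set $\mathcal T$ of target sites, the target average treatment effect (TATE) is
$$\Delta=\mathbb E\{Y^{(1)}-Y^{(0)}\mid R\in\mathcal T\}.$$
The number $K\ge1$ of source sites is fixed, and $[K]=\{1,\dots,K\}$.

After $N$ units, the first two steps of FACE produce a doubly robust target-only estimator $\hat\Delta_0$ and a density-ratio-weighted estimator $\hat\Delta_k$ for each source $k$. Write $\hat D_N=(\hat\Delta_0,\dots,\hat\Delta_K)^\top$. The shared summaries also give an estimator $\hat\Omega_N$ of the asymptotic covariance of $\sqrt N\hat D_N$, which we take to be positive definite. Let $e_0,\dots,e_K$ be the coordinate vectors and $\mathbf 1$ their sum.

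We work over a class $\mathcal P$ of laws satisfying the following condition.

**Assumption 1.** There are constants $B\ge1$ and $\gamma\in(0,1/5]$ such that the following hold for every $P\in\mathcal P$.

(a) (Linear expansion) For a vector $b=b(P)$ with $b_0=0$ and a function $\varphi=\varphi_P$,
$$\hat D_N=\Delta\mathbf 1+b+\frac1N\sum_{i=1}^N\varphi(O_i)+r_N.$$
Here $\mathbb E\varphi=0$, $\mathbb E\|\varphi\|^3\le B$, and the eigenvalues of $\Omega=\operatorname{Var}\varphi$ lie in $[1/B,B]$.

(b) (Remainders) For every $n\ge1$,
$$P\big\{\sqrt N\|r_N\|+\|\hat\Omega_N-\Omega\|>BN^{-\gamma}\text{ for some }N\ge n\big\}\le Bn^{-\gamma}.$$

**Remark 1.** Assumption 1 strengthens the regularity conditions of Han et al. by giving their remainders a uniform rate. The equality $b_0=0$ follows from their identification conditions and double robustness at the target sites. The biases $b_1,\dots,b_K$ are unrestricted. Section S1 verifies the assumption for logistic working models, which may be misspecified.

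For $S\subseteq[K]$ and positive definite $\Sigma$, let $\eta(S;\Sigma)$ minimize $\eta^\top\Sigma\eta$ among vectors supported on $S\cup\{0\}$ with $\eta^\top\mathbf 1=1$. Let $V(S;\Sigma)$ be the minimum. Put
$$\hat\Delta(S)=\eta(S;\hat\Omega_N)^\top\hat D_N,\qquad \hat V(S)=V(S;\hat\Omega_N),\qquad V(S)=V(S;\Omega).$$
The unbiased sources form the set $S^*=\{k\in[K]:b_k=0\}$. The oracle variance $V_*=V(S^*)$ is the asymptotic variance of FACE. The target-only variance is $V_0=V(\emptyset)$.

We also use the seminorm
$$\|x\|_S=\sup\big\{|u^\top x|:\ u^\top\hat\Omega_Nu\le1,\ u\text{ supported on }S\cup\{0\}\big\}.$$
It is the estimated Mahalanobis norm of the subvector of $x$ indexed by $S\cup\{0\}$, and it increases with $S$. Taking $u$ proportional to $\eta(S;\hat\Omega_N)$ gives
$$|\hat\Delta(S)-\theta|\le\hat V(S)^{1/2}\,\|\hat D_N-\theta\mathbf 1\|_{S'}\qquad(S\subseteq S',\ \theta\in\mathbb R).\tag{1}$$

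Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha/2)$. Write $\ell_2(x)=\log\log x$ and $\ell_3(x)=\log\log\log x$. The length of an interval $\mathcal C$ is $|\mathcal C|$.

## 3 Method

The sites compute and transmit their summaries as in FACE. We change only the calculation at the analysis center, which has three steps.

### 3.1 Step 1: Selection of Source Sites

For $\delta\in(0,1)$, let $x(\delta)$ be the least $x\ge1$ such that $(1+x+\sqrt{K+1})e^{-x^2/2}\le\delta$. Define
$$q(\delta)=x(\delta)+\sqrt{K+1}+2,\qquad w(t)=\frac1{2t(1+\log t)^2}\quad(t\ge1).$$
Both functions are nonincreasing. Moreover, $\sum_{j\ge1}w(j)\le1$, and $q(\delta)\sim\{2\log(1/\delta)\}^{1/2}$ as $\delta\to0$.

Fix a first sample size $m\ge16$. For $N\ge m$, put
$$j(N)=1+\lfloor\log(N/m)\rfloor,\qquad \rho_N=1+q\{\alpha w(j(N))/2\}.$$
Thus $\rho_N\sim\{2\ell_2(N)\}^{1/2}$. With $\hat\tau_k^2=(e_k-e_0)^\top\hat\Omega_N(e_k-e_0)$, we retain the sites
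$$\hat S=\big\{k\in[K]:\sqrt N|\hat\Delta_k-\hat\Delta_0|\le\rho_N\hat\tau_k\big\}.\tag{2}$$

### 3.2 Step 2: Aggregation

The estimator is $\hat\Delta(\hat S)$. Its studentized error and Wald interval are
$$Z_N=\frac{\hat\Delta(\hat S)-\Delta}{\{\hat V(\hat S)/N\}^{1/2}},\qquad \hat{\mathcal C}_N=\hat\Delta(\hat S)\pm z\{\hat V(\hat S)/N\}^{1/2}.\tag{3}$$

### 3.3 Step 3: Simultaneous Intervals

Define the pooled set
$$\mathcal I_N=\big\{\theta:\sqrt N\|\hat D_N-\theta\mathbf 1\|_{\hat S}\le\rho_N\big\}.$$
It is either empty or an interval centered at $\hat\Delta(\hat S)$. Let $\hat\kappa$ be the condition number of $\hat\Omega_N$, and define the anchor interval
$$\mathcal A_N=\hat\Delta_0\pm a_N\{\hat V(\emptyset)/N\}^{1/2},\qquad a_N=q\Big\{\frac{\alpha w(L_N)}{2K}\Big\},\qquad L_N=\log(1000K\hat\kappa\rho_N^2).$$
We report
$$\hat{\mathcal C}^{\rm seq}_N=\text{the convex hull of }\mathcal I_N\cup\mathcal A_N.\tag{4}$$

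**Remark 2.** The anchor is much shorter than a target-only confidence sequence, since $a_N=o(\rho_N)$. On its own it does not give simultaneous coverage. It is needed only when some bias is large enough to matter but too small to detect. For each $P$, this happens on at most $K$ short ranges of sample sizes. Their positions are unknown, but $a_N$ depends only on a bound for their lengths.

## 4 Theoretical Guarantees

Section 4.1 treats the estimator and the Wald interval, and Section 4.2 treats the confidence sequence. Section 4.3 shows that the widths cannot be improved. The constants $m_0$ and $C$ depend only on $(K,B,\gamma,\alpha)$, and we assume $m\ge m_0$ throughout.

### 4.1 Uniform Theory for the Estimator

Let $d_N(P)=\sup_t|P(Z_N\le t)-\Phi(t)|$.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) For each $P\in\mathcal P$, $Z_N\leadsto\mathcal N(0,1)$ and $\hat V(\hat S)\to V_*$ in probability.*

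*(b) Each $P\in\mathcal P$ has a finite, nonrandom set $\mathcal X(P)$ of exceptional sample sizes such that, for all $M\ge m$,*
$$\sum_{N\ge m,\ N\notin\mathcal X(P)}\frac{d_N(P)}N\le C,\qquad \sum_{N\le M,\ N\in\mathcal X(P)}\frac1N\le K\ell_3(M)+C.$$
*In particular,*
$$\sup_{P\in\mathcal P}\sum_{N=m}^M\frac{d_N(P)}N\le K\log\log\log M+2C.$$

Part (a) is the conclusion of Theorem 1 of Han et al., with the same variance. Its proof uses only asymptotic normality of $\hat D_N$ and consistency of $\hat\Omega_N$, so it also holds under their conditions.

Part (b) is the uniform improvement. The weights $1/N$ give about equal mass to each doubling of the sample size, and their total is $\log(M/m)+O(1)$. For fixed $m$, the average distance from normality on this scale is therefore $O\{\ell_3(M)/\log M\}$, whatever the biases.

To compare procedures, define the error of any interval $\mathcal C_N$ by
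$$\operatorname{err}_N(P)=\{P(\Delta\notin\mathcal C_N)-\alpha\}_++P\Big\{|\mathcal C_N|>2z\Big(1+\frac1{\log N}\Big)\sqrt{\frac{V_*}N}\Big\}.$$
The first term is undercoverage. The second is the probability of exceeding the oracle length, with a vanishing allowance for estimating $V_*$. The worst-case cumulative error is
$$\mathcal R_M(\mathcal C)=\sup_{P\in\mathcal P}\sum_{N=m}^M\frac{\operatorname{err}_N(P)}N.$$

**Corollary 1.** *Under Assumption 1, the interval (3) satisfies $\mathcal R_M(\hat{\mathcal C})\le(1-\alpha)K\ell_3(M)+C$.*

For lower bounds we use the Gaussian model $\mathcal G(\Omega)$, in which
$$O_i\sim\mathcal N(\Delta\mathbf 1+b,\Omega),\qquad(\Delta,b_1,\dots,b_K)\in\mathbb R^{K+1},\quad b_0=0,$$
and $\Omega$ is known and positive definite. It satisfies Assumption 1 with $\hat D_N$ the sample mean and $\hat\Omega_N=\Omega$. For diagonal $\Omega$, a unit is the vector of outcome differences from one randomized pair of patients at each site.

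**Theorem 2.** *Let $\mathcal P=\mathcal G(\Omega)$. Suppose that $\eta_k(\{k,\dots,K\};\Omega)\ne0$ for each $k\in[K]$. Then, as $M\to\infty$,*
$$\inf_{\mathcal C}\mathcal R_M(\mathcal C)=(1-\alpha)K\log\log\log M+O(1).$$
*The infimum is over all intervals $\mathcal C_N$ based on $O_1,\dots,O_N$, which may depend on $M$.*

The condition on the weights excludes redundant sources. It holds whenever $\Omega=v\mathbf 1\mathbf 1^\top+\operatorname{diag}(\sigma_0^2,\dots,\sigma_K^2)$ with $v\ge0$ and all $\sigma_k>0$, because the weights are then proportional to $\sigma_k^{-2}$.

**Proposition 1.** *In $\mathcal G(I_2)$, consider FACE with penalty parameter $\lambda\asymp N^\nu$, where $0<\nu<1/2$ as prescribed by Han et al. Its interval has cumulative error at least $\{(1-\alpha)(1-\nu)-o(1)\}\log M$.*

Thus a single distribution can make FACE fail on more than half of the logarithmic range of sample sizes. The biases responsible are much larger than $N^{-1/2}$.

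### 4.2 Simultaneous Coverage

Theorem 2 shows that intervals of fixed-sample oracle length must have exceptional sample sizes. For confidence sequences, no exceptions are needed.

**Theorem 3.** *Under Assumption 1, the intervals (4) have the following properties.*

*(a) (Honesty)*
$$\inf_{P\in\mathcal P}P\big(\Delta\in\hat{\mathcal C}^{\rm seq}_N\text{ for all }N\ge m\big)\ge1-\alpha-Cm^{-\gamma}.$$

*(b) (Uniform oracle property) As $N\to\infty$,*
$$\inf_{P\in\mathcal P}P\Big[\hat{\mathcal C}^{\rm seq}_N\subseteq\hat\Delta(S^*)\pm\rho_N\{\hat V(S^*)/N\}^{1/2}\Big]\to1.$$

*(c) (Almost-sure width) For every $P\in\mathcal P$, almost surely,*
$$\limsup_{N\to\infty}\frac{|\hat{\mathcal C}^{\rm seq}_N|}{\{2\ell_2(N)/N\}^{1/2}}\le\max\big(2\sqrt{V_*},\sqrt{V_0}\big).$$

Parts (a) and (b) hold over the same class, which may contain biases of every order. Coverage of at least $1-\alpha$ is obtained by running the method at a smaller level with $m$ large enough.

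**Corollary 2.** *Under Assumption 1, let $T=\inf\{N\ge m:0\notin\hat{\mathcal C}^{\rm seq}_N\}$. If $\Delta=0$, then $P(T<\infty)\le\alpha+Cm^{-\gamma}$. For each $\varepsilon>0$,*
$$P\big\{T\le(2+\varepsilon)V_*\Delta^{-2}\ell_2(1/|\Delta|)\big\}\to1$$
*uniformly over $P\in\mathcal P$ as $\Delta\to0$ with $\Delta\ne0$.*

The leading term is the benchmark of Farrell (1964) for detecting a small normal mean with variance $V_*$. An open-ended test can therefore reach the oracle's benchmark while controlling type I error under all biases.

### 4.3 Relative Efficiency

A set of integers has logarithmic density zero if the sum of $1/N$ over its elements $N\le M$ is $o(\log M)$.

**Theorem 4.** *In $\mathcal G(\Omega)$, let $\mathcal C_N$ be any intervals based on $O_1,\dots,O_N$, and let $\mathsf{Cov}=\{\Delta\in\mathcal C_N\text{ for all }N\ge m\}$. Fix $S\subseteq[K]$ and set $b_k=0$ for $k\in S$. For Lebesgue-almost every value of $\Delta$ and the remaining biases, the following hold.*

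*(a) Almost surely on $\mathsf{Cov}$, for every $\varepsilon\in(0,1)$, the set*
$$\big\{N\ge m:|\mathcal C_N|\le2(1-\varepsilon)\{2V_*\ell_2(N)/N\}^{1/2}\big\}$$
*has logarithmic density zero.*

*(b) If $\mathsf{Cov}$ has probability at least $1-\alpha$ under every law in $\mathcal G(\Omega)$, then with probability at least $1-2\alpha$,*
$$\limsup_{N\to\infty}\frac{|\mathcal C_N|}{\{2\ell_2(N)/N\}^{1/2}}\ge\max\big(2\sqrt{V_*},\sqrt{V_0}\big).$$

Part (a) applies also to a procedure that is told $S^*$. The width in Theorem 3(b) is thus optimal even for the oracle, including its constant.

Part (b) matches Theorem 3(c). At almost every parameter value, an honest sequence can keep to the oracle width almost surely if and only if
$$V_0\le4V_*.$$
Han et al. report reductions in standard error between 26% and 67%, which fall on both sides of this threshold.

## 5 Discussion

A biased source can mislead the analyst only while its bias is near the detection limit, and a growing study passes through that range once. Theorems 1 and 2 measure the resulting loss exactly, up to an additive constant. Theorem 3 shows that a short target-only interval is enough to protect a confidence sequence during that range.

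The results have limits. The Wald interval is not honest at every individual sample size, and no interval with the oracle length can be. The confidence sequence is wider than a fixed-sample interval by a factor of order $\sqrt{\log\log N}$, as is the oracle's. Its constants are conservative and the convergence in Theorem 3(b) is slow, so we make no claim of gains at moderate sample sizes.

Our oracle is the one used for FACE, namely the best combination of the given site estimators. The lower bounds show that it cannot be beaten under Assumption 1 alone, although a particular causal model may admit better site estimators. Finally, $K$ is fixed. The minimax cumulative error when $K$ grows with $M$ remains open.

# Supplementary Material

Section S1 verifies Assumption 1 for parametric working models. Section S2 proves two lemmas and then the results of Section 4.

## S1 Special Case: Logistic Working Models

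Suppose that $\hat D_N$ is a subvector of a root $\hat\vartheta_N$ of $\bar g_N(\vartheta)=N^{-1}\sum_ig(O_i;\vartheta)$, where $\vartheta$ has fixed dimension. Let $\hat\Omega_N$ be the corresponding block of the sandwich estimator. Arbitrary defaults are used if there is no root or the block is not positive definite.

**Proposition S1.** *Suppose that a root of $\bar g_N$ with nonsingular Jacobian is always its only root. Suppose also that, for some $c>0$, every $P\in\mathcal P$ has a value $\vartheta_P$ such that:*

*(i) $\mathbb Eg(O;\vartheta_P)=0$, and the coordinate of $\vartheta_P$ estimated by $\hat\Delta_0$ equals $\Delta$;*

*(ii) $g$ and its first two derivatives are almost surely bounded by $1/c$ on the ball of radius $c$ about $\vartheta_P$;*

*(iii) $G=\mathbb E\,\partial g(O;\vartheta_P)$ satisfies $\|G^{-1}\|\le1/c$, and the block $\Omega$ of $G^{-1}\operatorname{Var}(g)G^{-\top}$ satisfies $\Omega\succeq cI$.*

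*Then Assumption 1 holds with $\gamma=1/5$.*

*Proof.* Put $\epsilon_N=(\log N/N)^{1/2}$. By Hoeffding's inequality, with probability $1-O(N^{-2})$ the sample means of $g$, $\partial g$ and $gg^\top$ at $\vartheta_P$ are within $O(\epsilon_N)$ of their expectations. All constants are uniform in $P$.

On this event, for large $N$, the map $\vartheta\mapsto\vartheta-G^{-1}\bar g_N(\vartheta)$ is a contraction of a ball of radius $O(\epsilon_N)$ about $\vartheta_P$ into itself. Its fixed point is a root with nonsingular Jacobian, so it equals $\hat\vartheta_N$. Taylor expansion gives
$$\hat\vartheta_N-\vartheta_P=-G^{-1}\bar g_N(\vartheta_P)+O(\epsilon_N^2),\qquad\hat\Omega_N-\Omega=O(\epsilon_N).$$
Sum the failure probabilities over $N\ge n$, and enlarge $B$ to cover small $n$. ∎

Consider FACE with logistic propensity and outcome models and density ratios $\exp\{\zeta^\top\psi(X)\}$. Stack the equations in this order: site proportions, target means of $\psi(X)$, logistic coefficients, tilting coefficients, and $\hat D_N$. The system is block triangular. Given the earlier blocks, each block is, up to sign, the gradient of a convex function. This gives the uniqueness property.

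Assume that $Y$, $X$, $\psi(X)$ and the limiting coefficients are uniformly bounded. Assume also that the probabilities of all sites and arms are bounded below, as are the eigenvalues of the second moment matrices of $X$ and $\psi(X)$ within them. Then (ii) and the bound on $G^{-1}$ hold. Condition (i) follows from double robustness at the target sites. The remaining condition, $\Omega\succeq cI$, corresponds to the stable variance condition of Han et al.

## S2 Proofs

The value of $C$ may change from line to line. Put $m_j=me^{j-1}$, and call the integers in $[m_j,m_{j+1})$ *epoch $j$*. Then $N$ lies in epoch $j(N)$, and $\rho_N$ is constant on each epoch. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\Omega$, and set
$$\kappa=\lambda_+/\lambda_-,\qquad U_N=\sqrt N\|\hat D_N-\Delta\mathbf 1-b\|_{[K]}.$$

### S2.1 Concentration and Selection

**Lemma S1.** *There are events $F_j$ with $P(F_j^c)\le Cm_j^{-\gamma}$ and the following properties. On $F_j$, for every $N$ in epoch $j$,*
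$$\sqrt N\|r_N\|+\|\hat\Omega_N-\Omega\|\le BN^{-\gamma},\qquad\tfrac12\Omega\preceq\hat\Omega_N\preceq2\Omega.$$
*Moreover, for each $\delta\in[1/m_j,1)$,*
$$P\big[F_j\cap\{U_N>q(\delta)\text{ for some }N\text{ in epoch }j\}\big]\le\delta.$$

*Proof.* Write $n=m_j$, $p=K+1$ and $\xi_i=\Omega^{-1/2}\varphi(O_i)$. Let $F_j$ be the event that $\|\xi_i\|\le n^{2/5}$ for all $i\le en$ and that the remainder bound holds for all $N\ge n$. Markov's inequality gives $P(F_j^c)\le Cn^{-1/5}+Bn^{-\gamma}$. The matrix inequalities follow for $m_0$ large.

Let $W_N$ be the $N$th partial sum of the centered versions of $\xi_i1\{\|\xi_i\|\le n^{2/5}\}$. Its increments have norm at most $\beta=2n^{2/5}$ and covariance at most $I$. The centering vector has norm at most $Cn^{-4/5}$. Thus on $F_j$, throughout the epoch,
$$U_N\le(1+Cn^{-\gamma})\big(\|W_N\|/\sqrt N+Cn^{-\gamma}\big).\tag{5}$$

Bousquet's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 12.5), applied to the norm as a supremum of linear forms, states that
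$$\log\mathbb Ee^{t(\|W_s\|-\mathbb E\|W_s\|)}\le\frac v{\beta^2}(e^{t\beta}-1-t\beta),\qquad t\ge0,$$
where $v=s+2\beta\mathbb E\|W_s\|$. Here $\mathbb E\|W_s\|\le\sqrt{sp}$, so $\sqrt v\le\sqrt s+\beta\sqrt p$. Apply Doob's inequality to the submartingale $e^{t\|W_N\|}$ and optimize over $t$. With $x=x(\delta)$ and $u=x+\sqrt p$, this yields
$$P\Big\{\max_{N\le s}\|W_N\|>u\sqrt s+\beta(x\sqrt p+x^2/6)\Big\}\le e^{-x^2/2}.\tag{6}$$

Since $2\log(1+1/u)\ge1/u$, we can cover $[n,en)$ by at most $1+u$ intervals whose endpoints have ratio $(1+1/u)^2$. Apply (6) at their right endpoints, and note that $x\le C\sqrt{\log n}$. Except with probability at most $(1+u)e^{-x^2/2}\le\delta$, we obtain
$$\|W_N\|/\sqrt N\le u+1+Cn^{-1/10}\log n$$
throughout the epoch. By (5), $U_N\le u+2=q(\delta)$ on $F_j$ when $m_0$ is large. ∎

Enlarge $m_0$ so that $\alpha w(j)/(2K)\ge1/m_j$ for all $j$. Let $E_j$ be the event that $F_j$ holds and $U_N\le\rho_N-1$ throughout epoch $j$. Lemma S1 gives
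$$P(E_j^c)\le\alpha w(j)/2+Cm_j^{-\gamma}\le Cw(j).\tag{7}$$

Put $c_P=\{\lambda_-/(2K)\}^{1/2}$, and define
$$S_N^\circ=\{k\in[K]:\sqrt N|b_k|\le c_P\},$$
$$\mathcal X_k=\big\{N\ge m:c_P<\sqrt N|b_k|\le4\rho_N\sqrt{\lambda_+}\big\},\qquad\mathcal X(P)=\bigcup_{k=1}^K\mathcal X_k.$$
Each $\mathcal X_k$ is finite, because $\rho_N=o(\sqrt N)$. The definition also gives
$$N/N'<32K\kappa\rho_N^2\qquad(N,N'\in\mathcal X_k).\tag{8}$$

**Lemma S2.** *On $E_{j(N)}$, we have $S^*\subseteq S_N^\circ\subseteq\hat S$. If also $N\notin\mathcal X(P)$, then $\hat S=S_N^\circ$ and $\Delta\in\mathcal I_N$.*

*Proof.* On this event, $\lambda_-\le\hat\tau_k^2\le4\lambda_+$ and
$$\sqrt N|\hat\Delta_k-\hat\Delta_0-b_k|\le\hat\tau_kU_N\le\hat\tau_k(\rho_N-1).$$
Since $c_P\le\hat\tau_k$, every $k\in S_N^\circ$ satisfies (2). Conversely, every $k\in\hat S$ satisfies
$$\sqrt N|b_k|\le2\rho_N\hat\tau_k\le4\rho_N\sqrt{\lambda_+}.$$
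If $N\notin\mathcal X(P)$, this forces $k\in S_N^\circ$. In that case $N\|b\|_{\hat S}^2\le2Kc_P^2/\lambda_-=1$, and hence
$$\sqrt N\|\hat D_N-\Delta\mathbf 1\|_{\hat S}\le U_N+1\le\rho_N.\qquad∎$$

### S2.2 Proof of Theorem 1 and Corollary 1

For fixed $P$, the relations $\rho_N\to\infty$ and $\rho_N=o(\sqrt N)$ imply $P(\hat S=S^*)\to1$. Part (a) follows from the central limit theorem and Slutsky's lemma.

For part (b), fix $N\notin\mathcal X(P)$ and write $j=j(N)$ and $S=S_N^\circ$. Define
$$Z_N'=\{NV(S)\}^{-1/2}\sum_{i=1}^N\eta(S;\Omega)^\top\varphi(O_i).$$
The map $\Sigma\mapsto\eta(S;\Sigma)/V(S;\Sigma)^{1/2}$ is bounded and Lipschitz on symmetric matrices with eigenvalues in $[1/(2B),2B]$. On $E_j$, we have $\hat S=S$ and $\sqrt N\|\hat D_N-\Delta\mathbf 1-b\|\le C\rho_N$. Therefore
$$|Z_N-Z_N'|\le C\Big(\rho_NN^{-\gamma}+\sum_{k\in S}\sqrt N|b_k|\Big)\qquad\text{on }E_j.$$
By the Berry–Esseen theorem, the distribution function of $Z_N'$ is within $CN^{-1/2}$ of $\Phi$. Using (7) and $\rho_NN^{-\gamma}\le Cw(j)$, we obtain
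$$d_N(P)\le C\Big\{w(j(N))+\sum_{k\in S_N^\circ}\sqrt N|b_k|\Big\}.\tag{9}$$
The sum of $1/N$ over an epoch is at most 2. For $b_k\ne0$,
$$\sum_{N\le c_P^2/b_k^2}\frac{\sqrt N|b_k|}N\le2c_P.$$
Summing (9) with weights $1/N$ proves the first bound in (b).

By (8), the elements of $\mathcal X_k$ up to $M$ lie within a factor $32K\kappa\rho_M^2$ of one another. Since $\kappa\le B^2$ and $\rho_M^2\le C\ell_2(M)$,
$$\sum_{N\le M,\ N\in\mathcal X_k}\frac1N\le1+\log(32K\kappa\rho_M^2)\le\ell_3(M)+C.$$
Summing over $k$ proves the second bound.

For Corollary 1, the undercoverage term is at most $1-\alpha$ on $\mathcal X(P)$ and at most $2d_N(P)$ elsewhere. On $E_{j(N)}$, Lemma S2 gives
$$\hat V(\hat S)\le\hat V(S^*)\le(1+CN^{-\gamma})V_*.$$
For $N\ge C$, the length term is therefore at most $P(E_{j(N)}^c)\le Cw(j(N))$. Its weighted sum is bounded, which completes the proof. ∎

### S2.3 Proof of Theorem 2

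Corollary 1 gives the upper bound. For the lower bound, constants may depend on $\Omega$, and $M$ is large. Abbreviate $\ell_1=\log M$, $\ell_2=\ell_2(M)$ and $\ell_3=\ell_3(M)$. We may assume that $\mathcal R_M(\mathcal C)\le K\ell_3$.

We choose scales $1=n_0<n_1<\dots<n_K$ in turn, with $n_k\le M^{k/K}$. For $1\le k\le K+1$, let $\Pi_k$ be the prior with independent coordinates
$$\Delta\sim\mathcal N(0,1),\qquad b_l\sim\mathcal N(0,1/n_l)\quad(1\le l<k),\qquad b_l=0\quad(l\ge k).$$
We use the same symbol for the joint law of parameters and data. Under $\Pi_k$, the set $S^*$ is almost surely $H_k=\{k,\dots,K\}$.

*Step 1: the posterior distribution.* Let $k\le K$, suppose that $n_0,\dots,n_{k-1}$ have been chosen, and take
$$N\in\mathcal J_k=[M^{(2k-1)/(2K)},M^{k/K}].$$
Put $D=(\mathbf 1,e_1,\dots,e_{k-1})$, $G=D^\top\Omega^{-1}D$ and $\Lambda=\operatorname{diag}(n_0,\dots,n_{k-1})$. Under $\Pi_k$, the posterior of $(\Delta,b_1,\dots,b_{k-1})$ is normal. Its covariance is $(NG+\Lambda)^{-1}$ and its mean is $(G+\Lambda/N)^{-1}D^\top\Omega^{-1}\hat D_N$.

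By the Gauss–Markov theorem, the first row of $G^{-1}D^\top\Omega^{-1}$ is $\eta(H_k;\Omega)^\top$, and the first diagonal entry of $G^{-1}$ is $V(H_k)$. Also $\|\Lambda\|/N\le M^{-1/(2K)}$. The posterior of $\Delta$ is therefore $\mathcal N(\mu_N,v_N)$, where $\mu_N=\eta_N^\top\hat D_N$ for a nonrandom $\eta_N$, and
$$\|\eta_N-\eta(H_k;\Omega)\|+|Nv_N-V(H_k)|\le CM^{-1/(2K)}.\tag{10}$$

*Step 2: a good interval contains the posterior mean.* Put
$$h_N=z\Big(1+\frac1{\log N}\Big)\sqrt{\frac{V(H_k)}N},\qquad\Gamma_N=\{|\mathcal C_N|\le2h_N,\ \mu_N\in\mathcal C_N\}.$$
By (10), an interval of length at most $2h_N$ has posterior probability at most $1-\alpha+C/\ell_1$. An interval that omits $\mu_N$ has posterior probability at most $1/2$. Hence
$$\Pi_k(\Delta\in\mathcal C_N)\le\Pi_k(|\mathcal C_N|>2h_N)+(1-\alpha+C/\ell_1)\Pi_k(\Gamma_N)+\tfrac12\Pi_k(\Gamma_N^c).$$
Rearranging gives
$$(\tfrac12-\alpha)\Pi_k(\Gamma_N^c)\le\int\operatorname{err}_N\,d\Pi_k+C/\ell_1.$$
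It follows that $\sum_{N\in\mathcal J_k}\Pi_k(\Gamma_N^c)/N\le C\ell_3$.

*Step 3: the next scale.* The range $\mathcal J_k$ contains at least $\ell_1/(C\ell_3)$ disjoint windows of the form $[n,n\ell_2)$. One of them, which we call $\mathcal W_k=[n_k,n_k\ell_2)$, satisfies
$$\sum_{N\in\mathcal W_k}\frac{\Pi_k(\Gamma_N^c)}N\le\frac{C\ell_3^2}{\ell_1}.$$
This defines $n_k$. Call $N\in\mathcal W_k$ *regular* if $\Pi_k(\Gamma_N^c)\le\ell_1^{-1/2}$. The sum of $1/N$ over the other elements of $\mathcal W_k$ is at most $C\ell_3^2\ell_1^{-1/2}\le C$.

*Step 4: one prior spoils every window.* After all scales are chosen, let $Q=\Pi_{K+1}$. Take a regular $N\in\mathcal W_k$ and put $u=N/n_k\in[1,\ell_2)$.

Couple $Q$ and $\Pi_k$ so that they share $\Delta,b_1,\dots,b_{k-1}$. By convexity, the Kullback–Leibler divergence between their laws of $(O_1,\dots,O_N)$ satisfies
$$\mathrm{KL}(Q\,\|\,\Pi_k)\le CN\sum_{l\ge k}n_l^{-1}\le Cu.$$
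The data processing inequality gives $Q(\Gamma_N^c)\log\{1/\Pi_k(\Gamma_N^c)\}\le\mathrm{KL}(Q\,\|\,\Pi_k)+\log2$. Thus $Q(\Gamma_N^c)\le Cu/\ell_2$.

On $\Gamma_N$, coverage requires $|\mu_N-\Delta|\le2h_N$. Under $Q$, the variable $\mu_N-\Delta$ is the sum of $\eta_{N,k}b_k$ and a variable independent of $b_k$. By (10) and the condition on the weights, $|\eta_{N,k}|\ge1/C$. The density of $\mu_N-\Delta$ is therefore at most $C\sqrt{n_k}$, and
$$Q(|\mu_N-\Delta|\le2h_N)\le Cu^{-1/2}.$$
Combining the two bounds,
$$\int\operatorname{err}_N\,dQ\ge Q(\Delta\notin\mathcal C_N)-\alpha\ge1-\alpha-C(u^{-1/2}+u/\ell_2).$$
Over $\mathcal W_k$, the sum of $1/N$ is $\ell_3+O(1)$, and the sum of $(u^{-1/2}+u/\ell_2)/N$ is $O(1)$. The $K$ windows are disjoint and lie in $[m,M]$. Consequently,
$$\mathcal R_M(\mathcal C)\ge\sum_{N=m}^M\frac1N\int\operatorname{err}_N\,dQ\ge(1-\alpha)K\ell_3-C.\qquad∎$$

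### S2.4 Proof of Proposition 1

In this model FACE is $\hat\Delta_0+\hat\eta(\hat\Delta_1-\hat\Delta_0)$, where $\hat\eta$ minimizes
$$(1-\eta)^2+\eta^2+\lambda|\eta|(\hat\Delta_1-\hat\Delta_0)^2.$$
Thus $\hat\eta=\{1/2-\lambda(\hat\Delta_1-\hat\Delta_0)^2/4\}_+$, and the variance estimate is at most 1.

Choose $c$ with $\lambda\le cN^\nu$, and take $b_1=(cM^\nu)^{-1/2}$. Uniformly over $M^\nu\log M\le N\le M$,
$$\sqrt\lambda\,|\hat\Delta_1-\hat\Delta_0|\le1+o_p(1).$$
Hence $\hat\eta\ge1/5$ with probability tending to one. The error of FACE multiplied by $\sqrt N$ is $\hat\eta\sqrt Nb_1+O_p(1)$, which tends to infinity in probability. Coverage therefore tends to zero uniformly on this range. The sum of $1/N$ over the range is $(1-\nu-o(1))\log M$. ∎

### S2.5 Proof of Theorem 3 and Corollary 2

*Part (a).* Fix $P$. For each $k$ with $\mathcal X_k\ne\emptyset$, let $j_k$ be the first epoch that meets $\mathcal X_k$. This index is nonrandom. For $i\ge1$ and $j=j_k+i-1$, let $E_{k,i}'$ be the event that $F_j$ holds and
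$$U_N>q\{\alpha w(i)/(2K)\}\quad\text{for some }N\text{ in epoch }j.$$
Since $i\le j$, Lemma S1 applies and gives $P(E_{k,i}')\le\alpha w(i)/(2K)$. By (7), with probability at least $1-\alpha-Cm^{-\gamma}$, all the $E_j$ hold and none of the $E_{k,i}'$ holds. We show that coverage is simultaneous on this event.

If $N\notin\mathcal X(P)$, then $\Delta\in\mathcal I_N$ by Lemma S2. Otherwise $N\in\mathcal X_k$ for some $k$. Put $i=j(N)-j_k+1$ and $N'=\min\mathcal X_k$. Then $N/N'>e^{i-2}$. By (8) and $\kappa\le4\hat\kappa$,
$$i<2+\log(128K\hat\kappa\rho_N^2)\le L_N.$$
Thus $U_N\le q\{\alpha w(i)/(2K)\}\le a_N$. Since $b_0=0$, we have $\sqrt N|\hat\Delta_0-\Delta|\le\hat V(\emptyset)^{1/2}U_N$, so $\Delta\in\mathcal A_N$.

*Part (b).* Work on $E_{j(N)}$, whose probability tends to one uniformly. Since $S^*\subseteq\hat S$, inequality (1) places $\mathcal I_N$ inside the oracle interval.

On this event, all the $\hat V(S)$ lie in $[1/C,C]$, and $\hat\kappa\le4B^2$. Hence $a_N=o(\rho_N)$ uniformly. By (1), both $\hat\Delta_0$ and $\hat\Delta(S^*)$ are within $CU_N/\sqrt N$ of $\Delta$. Every $\theta\in\mathcal A_N$ therefore satisfies
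$$\sqrt N|\theta-\hat\Delta(S^*)|\le C(U_N+a_N).$$
Lemma S1 gives $U_N=O_p(1)$ uniformly in $P$. The right side is thus below $\rho_N\hat V(S^*)^{1/2}$ with probability tending to one uniformly. The oracle interval then contains both sets, and so it contains their convex hull.

*Part (c).* By (7) and the Borel–Cantelli lemma, almost surely $E_j$ holds for all large $j$. In particular, $\hat\Omega_N\to\Omega$. Apply (1) to points of $\mathcal I_N$, first with $S=S^*$ and then with $S=\emptyset$. For large $N$ this gives
$$\sqrt N|\hat{\mathcal C}^{\rm seq}_N|\le\max\big\{2\rho_N\hat V(S^*)^{1/2},\ (\rho_N+a_N)\hat V(\emptyset)^{1/2},\ 2a_N\hat V(\emptyset)^{1/2}\big\}.$$
The three terms bound distances within $\mathcal I_N$, between $\mathcal I_N$ and $\mathcal A_N$, and within $\mathcal A_N$. Divide by $\rho_N\sim\{2\ell_2(N)\}^{1/2}$ to finish.

*Corollary 2.* The first claim follows from (a). For the second, take
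$$N=\lfloor(2+\varepsilon)V_*\Delta^{-2}\ell_2(1/|\Delta|)\rfloor.$$
Uniformly as $\Delta\to0$, the oracle interval has center $\Delta+o_p(|\Delta|)$ and half-length $|\Delta|\{2/(2+\varepsilon)\}^{1/2}\{1+o_p(1)\}$. It excludes zero with probability tending to one. By (b), so does $\hat{\mathcal C}^{\rm seq}_N$. ∎

### S2.6 Proof of Theorem 4

Let $\mathcal F_N=\sigma(O_1,\dots,O_N)$ and $s_j=(j!)^2$. Then $\ell_2(N)\sim\log j$ uniformly for $s_j\le N\le s_{j+1}$. We consider only $j$ with $s_j\ge m$.

We use Lévy's conditional Borel–Cantelli lemma. It states that if $(\mathcal H_j)$ is a filtration and $\Gamma_j\in\mathcal H_{j+1}$, then $\Gamma_j$ occurs infinitely often almost surely on $\{\sum_jP(\Gamma_j\mid\mathcal H_j)=\infty\}$.

*Part (a).* Give $\Delta$ and the free biases independent standard normal priors, and let $\Pi$ be the joint law. Then $V_*=V(S)$ almost surely. As in Section S2.3, the posterior of $\Delta$ is $\mathcal N(\mu_N,v_N)$, where $v_N$ is nonrandom and $Nv_N\to V(S)$.

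Fix $\varepsilon\in(0,1)$, and call $N$ *short* if it belongs to the set in the statement. Let $T_j$ be the first short $N$ in $[s_j,s_{j+1})$, with $T_j=\infty$ if there is none. Put $T_j'=\min(T_j,s_{j+1})$ and
$$\Gamma_j=\big\{T_j<\infty,\ \operatorname{dist}(\mu_{s_{j+2}},\mathcal C_{T_j})>s_{j+1}^{-1/2}\big\}.$$

On $\{T_j=N\}$, the conditional law of $\mu_{s_{j+2}}$ given $\mathcal F_N$ is normal with variance
$$v_N-v_{s_{j+2}}=\{1+o(1)\}V(S)/N.$$
The points within $s_{j+1}^{-1/2}$ of $\mathcal C_N$ form an interval of half-length at most $(1-\varepsilon)\{2V(S)\ell_2(N)/N\}^{1/2}+N^{-1/2}$. Hence, for large $j$, on $\{T_j<\infty\}$,
$$\Pi(\Gamma_j\mid\mathcal F_{T_j'})\ge2\Phi\big\{-(1-\varepsilon+o(1))\sqrt{2\log j}\big\}\ge1/j.$$
Also $\Gamma_j\in\mathcal F_{s_{j+2}}\subseteq\mathcal F_{T_{j+2}'}$. Apply Lévy's lemma separately to even and odd $j$. It shows that $\Gamma_j$ occurs infinitely often almost surely on $\{\sum_j1(T_j<\infty)/j=\infty\}$.

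By Chebyshev's inequality,
$$\Pi\big(|\mu_{s_{j+2}}-\Delta|>s_{j+1}^{-1/2}\big)\le s_{j+1}v_{s_{j+2}}\le C/j^2.$$
Thus almost surely, for all large $j$, the event $\Gamma_j$ implies $\Delta\notin\mathcal C_{T_j}$. It follows that $\sum_j1(T_j<\infty)/j<\infty$ almost surely on $\mathsf{Cov}$.

By Kronecker's lemma, only $o(J)$ of the indices $j\le J$ then have $T_j<\infty$. The sum of $1/N$ over $[s_j,s_{j+1})$ is at most $1+2\log(j+1)$, while $\log s_J\sim2J\log J$. The short sample sizes therefore have logarithmic density zero. Taking rational $\varepsilon$ and applying Fubini's theorem proves (a).

*Part (b).* Fix any $P\in\mathcal G(\Omega)$ and $r\in(0,1)$. Put $t_j=r(2V_0\log j/s_j)^{1/2}$. Let $P_j$ be obtained by adding $t_j\Omega e_0/V_0$ to the mean of $P$. Then $P_j\in\mathcal G(\Omega)$, and its TATE is $\Delta+t_j$. The Mahalanobis distance between the two means is $t_j/\sqrt{V_0}$ per unit.

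Define
$$\Gamma_j'=\{\Delta+t_j\in\mathcal C_{s_j}\},\qquad p_j=P_j(\Gamma_j'\mid\mathcal F_{s_{j-1}}).$$
Honesty gives $\mathbb E_{P_j}p_j\ge1-\alpha$. Since $s_{j-1}t_j^2\to0$, the total variation distance between $P$ and $P_j$ on $\mathcal F_{s_{j-1}}$ tends to zero. For each $\varepsilon\in(0,1)$, we conclude that
$$P(p_j\ge\varepsilon)\ge1-\alpha-\varepsilon-o(1).$$
Apply the Neyman–Pearson lemma to the units after $s_{j-1}$ and up to $s_j$. For large $j$, it gives
$$P(\Gamma_j'\mid\mathcal F_{s_{j-1}})\ge\Phi\big\{\Phi^{-1}(p_j)-r\sqrt{2\log j}\big\}\ge1(p_j\ge\varepsilon)/j.$$

The ratios
$$\frac{\sum_{j\le J}1(p_j\ge\varepsilon)/j}{\sum_{j\le J}1/j}$$
lie in $[0,1]$, and they tend to zero whenever the series in the numerator converges. Their expectations have lower limit at least $1-\alpha-\varepsilon$. By the reverse Fatou lemma, that series diverges with probability at least $1-\alpha-\varepsilon$. Applying Lévy's lemma and letting $\varepsilon\downarrow0$, we find that $\Gamma_j'$ occurs infinitely often with probability at least $1-\alpha$.

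On $\Gamma_j'\cap\mathsf{Cov}$, the interval $\mathcal C_{s_j}$ contains both $\Delta$ and $\Delta+t_j$. Letting $r\uparrow1$, we see that, with probability at least $1-2\alpha$, the event $\mathsf{Cov}$ holds and the upper limit in (b) is at least $\sqrt{V_0}$. By (a), for almost every parameter value, the same upper limit is at least $2\sqrt{V_*}$ almost surely on $\mathsf{Cov}$. ∎
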